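# The Worth of Strangers: A Sharp Threshold for Collaborative Learning on Independently Transformed Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study private collaborative learning in which each owner multiplies its samples by its own secret matrix, and a server trains on the uploads. We ask how much data an owner must bring before the other owners' data can be of any use to it.

For features uniform on the sphere in $\mathbb R^d$, $c$ classes, and Gaussian or orthogonal keys, the answer is $d\log_c d$ samples, and the leading constant is sharp. Below this threshold, *on every classification task*, any number of collaborators with any amount of data are worth only a vanishing fraction of the owner's own data set. Above it, there are tasks on which even two owners match the optimal accuracy of pooling their plain data. For an owner with $\alpha d\log_c d$ samples, $\alpha>1$, the largest possible value of collaboration is $d^{\alpha+o(1)}$ plain samples.

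The main tool may be of independent interest. The average of any bounded function on the sphere over any set of rotations of measure $e^{-O(d\log d)}$ is close to a function of polylogarithmically many linear forms.

**CCS CONCEPTS:** • Security and privacy → Information-theoretic techniques.

**KEYWORDS:** collaborative learning; data transformation; instance optimality; linear juntas

## 1 INTRODUCTION

Learning on transformed data is an inexpensive alternative to learning under encryption. Xiao and Devadas [1] extend it to mutually distrusting owners. Each owner applies an independent secret transform, and the server trains on concatenations of the uploaded samples, a step called *Task Augmentation*. In their experiments the joint model usually beats a model trained on one owner's data.

It is not obvious that the other owners can supply useful information. Their data are written in coordinates unrelated to the first owner's. At best they reveal the task up to a change of coordinates, and the first owner's labels must still determine that change. An owner with enough labels to do so might have enough to learn the task alone. We determine when this is the case, with no smoothness, margin or low-dimensionality assumption on the task.

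A rough count suggests the answer. The owner's $n$ labels carry at most $n\log c$ nats, and locating one direction to precision $1/M$ costs about $d\log M$ nats. The server should therefore be able to sort the owner's samples into about $M=c^{n/d}$ cells, on whose labels the collaborators can advise. The owner can label these cells unaided if $M\ll n$, that is, if $n$ is below $d\log_c d$. The difficulty is to show that no task, however irregular, beats this count.

In summary, our contributions are as follows.

1. Below $d\log_c d$ samples, a single learner with $(1+o(1))n$ samples matches every collaborative protocol on every task (Theorem 1).
2. With $\alpha d\log_c d$ samples, $\alpha\ge1$, all collaborators together are worth at most $d^{\alpha+o(1)}$ plain samples (Theorem 2).
3. The threshold and the exponent are both optimal. Above the threshold, on suitable tasks, independent keys cost nothing compared with pooling plain data (Theorem 3).
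4. We prove a junta theorem and a regularity theorem for averages over very small sets of rotations (Theorems 4 and 5).

Section 2 sets up the model. Sections 3 and 4 state the limits and the power of collaboration, and Section 5 presents the structural results. Section 6 discusses related work, and Section 7 concludes. Full proofs are in the appendices.

**Notations:** Samples are column vectors, $|\cdot|$ is the Euclidean norm, and $\log$ is natural. Functions on the unit sphere $S\subset\mathbb R^d$ are measurable and are integrated against the uniform probability measure. For $u:S\to\mathbb R^c$, we write $\|u\|_1=\mathbb E\sum_a|u^a|$ and $\|u\|_2^2=\mathbb E|u|^2$. $\mathbb E_U$ is conditional expectation given the projection onto a subspace $U$. $\mathcal H$ is entropy. Asymptotics are for $d\to\infty$, with $c\ge2$ and all parameters called fixed held constant. They are uniform over tasks.

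## 2 SUMMARY OF THE COLLABORATIVE FRAMEWORK

### 2.1 Tasks, Keys and Protocols

A *task* $f$ maps $S$ to the probability vectors on $c$ labels. A sample is a uniform $x\in S$ with a label $y\sim f(x)$. All owners draw independent samples from the same task.

As in [1], an owner draws a secret matrix $W$ and uploads pairs $(T(x),y)$, where $T(x)=\sigma(Wx)$. Here $\sigma$ is any fixed map, such as an activation or a quantizer. We call the key *isotropic* if $WQ$ has the law of $W$ for every $Q\in SO(d)$. Haar orthogonal keys are isotropic. So are keys with i.i.d. centered Gaussian entries, which are among those allowed in [1, Remark 1].

A *collaborative protocol* is any rule that predicts the label of an owner's fresh sample $x$ from $T(x)$ and all uploads. This includes Task Augmentation with any network and any training algorithm. A *solo learner* sees only one owner's plain samples and the plain query. The *error* is the probability of a wrong prediction, over all randomness.

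### 2.2 The Oracle

Let $O$ be Haar on $SO(d)$, let $z_1,z_2,\dots$ be independent uniform points, and let $y_i\sim f(Oz_i)$. Define $\mathrm{OPT}_n(f)$ to be the Bayes error for predicting $y_{n+1}$ from $z_{n+1}$ and the first $n$ pairs, when $f$ is known and $O$ is not. It is nonincreasing in $n$ and unchanged by rotating $f$.

If an owner has $n$ samples and an isotropic key, then

$$\text{every collaborative protocol has error at least }\mathrm{OPT}_n(f)\text{ for that owner.}\tag{1}$$

Indeed, we may replace the key by $WO^{-1}$ with $O$ independent of $W$. The transformed features become $\sigma(Wz_i)$, where $z_i=O^{-1}x_i$. For fixed $f$, the matrix $W$ and the other owners' uploads are independent randomness, which cannot lower the Bayes error.

## 3 LIMITS OF COLLABORATION

By (1), a solo learner that matches the oracle on all tasks makes every collaborator redundant.

**THEOREM 1.** *Fix $\alpha\in(0,1)$ and $\eta,\delta>0$. For all large $d$ and all $d\le n\le\alpha d\log_c d$, there is a solo learner using $n+\lceil\eta n\rceil$ samples whose error on every task $f$ is at most $\mathrm{OPT}_n(f)+\delta$.*

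**THEOREM 2.** *Fix $\alpha\ge1$ and $\epsilon,\delta>0$. For all large $d$ and all $n\le\alpha d\log_c d$, there is a solo learner using $\lceil d^{\alpha+\epsilon}\rceil$ samples whose error on every task $f$ is at most $\mathrm{OPT}_n(f)+\delta$.*

The proofs are in Appendix C. The solo learners know nothing about $f$, while the protocols they compete with may be designed for $f$.

**Remark 1:** Both theorems also apply to the Gaussian features $\mathcal N(0,\tau I_d)$ of [1], provided that the label depends only on $x/|x|$. The norms are then further independent randomness in (1).

## 4 COLLABORATION ABOVE THE THRESHOLD

The tasks that attain these limits depend on one coordinate. Most of its range carries a fine, publicly known pattern of labels, which we call the *pilot*, after the pilot symbols used to estimate a communication channel. The server uses the pilot to find that coordinate in each owner's upload. A small part of the range carries an unknown table, the *payload*, which the owners learn together.

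**THEOREM 3.** *Fix $\alpha>1$ and $0<\epsilon<\alpha-1$. There is $b>0$ such that, for $n=\lfloor\alpha d\log_c d\rfloor$ and $2\le K\le d^{\alpha-1-\epsilon}$, some finite family of noiseless tasks has both of the following properties.*

*(a) Let $K$ owners upload $n$ samples each, under arbitrary invertible keys and with $\sigma$ the identity. One protocol gives every owner error at most $be^{-1}+o(1)$ on every task in the family.*

*(b) Every learner with $N$ plain samples has error at least $be^{-N/(Kn)}-o(1)$ on average over the family.*

The proof is in Appendix D. Taking $N=Kn$ shows that the protocol is as accurate as the best non-private learner on the pooled data. Taking $K=2$ shows that Theorem 1 fails for every $\alpha>1$. Taking $K$ maximal shows that the exponent $\alpha$ in Theorem 2 cannot be lowered.

For scale, with ten classes $d\log_c d$ is about 2,300 at $d=784$ and 10,700 at $d=3072$. Our results neither predict nor contradict the experiments of [1]. Images are far from uniform on a sphere, and our baseline is the best solo learner rather than a fixed network.

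## 5 AVERAGES OVER SMALL SETS OF ROTATIONS

Let $\mathcal D_\beta$ be the set of probability measures on $SO(d)$ with density at most $d^{\beta d}$ relative to Haar measure. It is closed under translation and inversion. Put

$$A_\mu h(x)=\int h(Ox)\,\mu(dO).$$

The oracle predicts with $A_\mu f$, where $\mu$ is its posterior on $O$. With $\alpha d\log_c d$ labels and $\beta>\alpha$, this posterior almost always lies in $\mathcal D_\beta$.

**THEOREM 4.** *Fix $\beta>0$. For large $d$, every $\mu\in\mathcal D_\beta$ and every $h:S\to[-1,1]$ admit a subspace $U$ with $\dim U\le\log^{28}d$ and*

$$\|A_\mu h-\mathbb E_UA_\mu h\|_2=O(\log^{-1/2}d).$$

We sketch the proof, which is in Appendix A. The rotations of $A_\mu h$ can be covered by $\exp(d\operatorname{polylog}d)$ small balls, although $SO(d)$ has dimension about $d^2/2$. Linearizing the action then shows that, at any given scale of smoothing, the gradient is small outside a few directions. We set these directions aside, smooth the others at twice the scale, and repeat $O(\log d)$ times.

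Counting all functions of $\log^{28}d$ variables would be far too crude for a sharp threshold. The next theorem gives the exponent that we need.

**THEOREM 5.** *Fix $\beta,\epsilon,\delta>0$. For large $d$ there is a family $\mathcal F$ of tasks with $\log|\mathcal F|\le d^{\beta+\epsilon}$ such that, for every task $f$, some rotation $Q$ and some $g\in\mathcal F$ satisfy*

$$\|A_\mu(f\circ Q-g)\|_1\le\delta\qquad\text{for all }\mu\in\mathcal D_\beta.$$

The proof is in Appendix B. For $\beta<1$, everything about the task that the oracle can use fits in $o(d)$ bits, and $o(n)$ additional labels pay for those bits.

## 6 RELATED WORK

**Transformed Data:** Gains from independently keyed data are reported experimentally in [1] and [2]. Nosaka et al. [3] align independent transforms through anchor data. Carlini et al. [4] and Xiao, Suh and Devadas [5] study how much privacy such encodings can give. We know of no earlier task-by-task limit on the value of independently keyed data.

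**Multi-task Learning:** The closest model is that of Ben-David and Schuller [6], whose tasks differ by unknown transformations. Their VC-type bounds say how many samples per task suffice for a given hypothesis class. We locate the sample size at which a benefit first becomes possible for any task. The Bayes risk of a randomly rotated problem is used by Warmuth et al. [7] as a lower bound for rotation-invariant algorithms, and (1) is the same argument. Theorem 1 shows that, below the threshold, one learner essentially attains that bound for all tasks.

**Instance Optimality:** Valiant and Valiant [8] and Orlitsky and Suresh [9] learn a discrete distribution almost as well as an oracle that knows it up to permutation. We answer the corresponding question for classification up to rotation, where the answer turns out to depend on the sample size.

**Techniques:** Ellis, Kindler, Lifshitz and Minzer [10] prove level inequalities on $SO(d)$ for sets of measure at least $e^{-c_0d}$, with $c_0$ an absolute constant. Our sets are much smaller, and we must handle polynomially large degrees. Theorem 4 resembles Friedgut's junta theorem [11], but assumes no bound on influence. We borrow Maurey's sampling argument as used by Croot and Sisask [12], the boosting proof of regularity [13], and the passage from covering to prediction of Yang and Barron [14]. The continuity of entropy under Hamming couplings, used in Appendix C, is classical.

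## 7 CONCLUSION

For spherical features and isotropic keys, other owners' data can first help an owner at $d\log_c d$ samples. From there on, their maximal value grows as $c^{(1+o(1))n/d}$ for $n=\Theta(d\log d)$.

Our results are information-theoretic, and our learners are not efficient. Theorem 3 covers the ternary and block-diagonal keys of [1] whenever they are invertible. Bound (1) uses isotropy, so the limits of collaboration for those keys remain open.

## A PROOF OF THEOREM 4

**LEMMA A.1.** *Let $h$ be scalar or vector valued with $|h|\le1$, let $0<\theta\le1$, and let $m=\lceil8/\theta^2\rceil$. Then $\{A_\mu h:\mu\in\mathcal D_\beta\}$ has a $\theta$-net in $L^2$ of size at most $2d^{\beta dm}$.*

*Proof.* For independent $O_1,\dots,O_m\sim\mu$, the average of the functions $h\circ O_i$ has mean squared distance at most $1/m$ from $A_\mu h$. It is thus within $\theta/2$ with probability at least $1/2$. This event has Haar measure at least $d^{-\beta dm}/2$ in $SO(d)^m$. Functions more than $\theta$ apart give disjoint events, so a maximal separated subset is the required net. ∎

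**LEMMA A.2.** *Let $\Gamma$ be a centered Gaussian vector in a Hilbert space, with covariance $\Sigma$ of finite rank, and let $C$ be a nonempty finite set. Then*

$$\operatorname{tr}\Sigma\le\mathbb E\operatorname{dist}(\Gamma,C)^2+2\sqrt{\log|C|}\,\|\Sigma\|_F.$$

*Proof.* For any point $w$ and $\lambda>0$,

$$\mathbb Ee^{-\lambda\|\Gamma-w\|^2}\le\det(I+2\lambda\Sigma)^{-1/2}\le\exp\big(-\lambda\operatorname{tr}\Sigma+\lambda^2\|\Sigma\|_F^2\big).$$

Summing over $w\in C$ and applying Jensen's inequality gives $\operatorname{tr}\Sigma\le\mathbb E\operatorname{dist}(\Gamma,C)^2+\lambda^{-1}\log|C|+\lambda\|\Sigma\|_F^2$. Optimize $\lambda$. ∎

We next recall the heat semigroup along a subspace $V$ of dimension $p\ge3$. Write $x=x_{V^\perp}+|x_V|\omega$. Then $\omega$ is uniform on the unit sphere of $V$ and independent of $x_{V^\perp}$. Let $\nabla$ be the spherical gradient in $\omega$.

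Given an orthonormal basis of $V$ and a pair $a=(i,j)$ with $i<j$, put $E_a=e_ie_j^T-e_je_i^T$ and

$$L_au=\tfrac{d}{ds}\big|_{s=0}\,u\circ e^{sE_a}=\omega_j(\nabla u)_i-\omega_i(\nabla u)_j.$$

The $L_a$ are skew-adjoint and commute with $\Delta_V=\sum_aL_a^2$, the spherical Laplacian in $\omega$. The operator $P_t^V=e^{t\Delta_V}$ is an average of rotations in $SO(V)$ and commutes with $SO(V)$. Set $\mathcal E_V(u)=\sum_a\|L_au\|_2^2=\mathbb E|\nabla u|^2$. We use three standard facts.

- **(H1)** If $|u|\le1$, then $|\nabla P_t^Vu|^2\le1/(2t)$. This is the reverse Poincaré inequality under nonnegative curvature [15, Section 4.7].
- **(H2)** By the spectral theorem, $\|\Delta_VP_t^Vu\|_2\le\|u\|_2/t$ and $\|u-P_t^Vu\|_2^2\le t\,\mathcal E_V(u)$.
- **(H3)** By the spectral gap of the sphere, $\|u-\mathbb E_{V^\perp}u\|_2^2\le\mathcal E_V(u)/(p-1)$.

**LEMMA A.3.** *Let $p\ge d/2$, $0<\theta\le1\le L$ and $L/\theta^2\le d$. Suppose $|u|\le1$, the function $v=P_t^Vu$ is smooth, and the $SO(V)$-orbit of $v$ has a $\theta$-net in $L^2$ of size at most $e^{Ld}$. Then some $V'\subseteq V$ of codimension at most $L^2/\theta^4$ in $V$ satisfies $t\,\mathcal E_{V'}(v)\le16\theta$.*

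*Proof.* Put $\lambda=\theta^4/L^2\ge d^{-2}$. By (H1), the operator $t\,\mathbb E[\nabla v\nabla v^T]$ on $V$ has trace at most 1. Let $V'$ be spanned by its eigenvectors with eigenvalue at most $\lambda$. Its codimension is at most $1/\lambda$.

Choose a basis of $V$ extending one of $V'$, and let $a,b$ range over pairs within $V'$. The Gram matrix $G_{ab}=\langle L_av,L_bv\rangle$ has trace $\mathcal E_{V'}(v)$.

*Step 1: the Frobenius norm of $G$.* Let $\xi$ and $\omega'$ be the projections of $\sqrt t\,\nabla v$ and $\omega$ onto $V'$. Tildes denote an independent copy. By the Binet–Cauchy identity,

$$t^2\|G\|_F^2=\mathbb E\big(\langle\xi,\tilde\xi\rangle\langle\omega,\tilde\omega'\rangle-\langle\xi,\tilde\omega\rangle\langle\omega,\tilde\xi\rangle\big)^2.$$

Since $|\xi|\le1$ and $\mathbb E\xi\xi^T\preceq\lambda I$, we have $\mathbb E\langle\xi,\tilde\xi\rangle^4\le\lambda$. Each of the other three inner products pairs a uniform unit vector of $V$ with an independent vector of length at most 1. Its fourth moment is therefore at most $3/p^2$. Cauchy–Schwarz gives

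$$t^2\|G\|_F^2\le\frac{2\sqrt{3\lambda}}p+\frac6{p^2}\le\frac{31\sqrt\lambda}d.\tag{2}$$

*Step 2: linearizing the orbit.* Take independent standard Gaussians $g_a$, and put $\Omega=\sum g_aE_a$, $D=\sum g_aL_a$ and $s=\sqrt{\theta t}$. Summed over all pairs in $V$, the terms $\|L_aL_bv\|_2^2$ add up to $\|\Delta_Vv\|_2^2$, and likewise for $V'$. Wick's formula, Cauchy–Schwarz and (H2) thus give

$$\mathbb E\|D^2v\|_2^2=\|\Delta_{V'}v\|_2^2+\sum_{a,b}\big(\|L_aL_bv\|_2^2+\langle L_aL_bv,L_bL_av\rangle\big)\le3\|\Delta_Vv\|_2^2\le\frac3{t^2}.$$

By Taylor's formula,

$$\mathbb E\|v\circ e^{s\Omega}-v-sDv\|_2^2\le\frac{s^4}4\cdot\frac3{t^2}\le\theta^2.$$

Hence the Gaussian vector $\Gamma=sDv\in L^2$ has mean squared distance at most $4\theta^2$ from the net translated by $-v$. Its covariance has the same nonzero eigenvalues as $s^2G$. Lemma A.2 and (2) yield

$$t\operatorname{tr}G\le4\theta+2\sqrt{Ld}\;t\|G\|_F\le4\theta+2\sqrt{31L}\,\lambda^{1/4}\le16\theta.\qquad∎$$

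*Proof of Theorem 4.* Let $v_0=A_\mu h$ and $\theta=\log^{-3}d$. Every rotation of $v_0$ has the form $A_\nu h$ with $\nu\in\mathcal D_\beta$. By Lemma A.1, the orbit of $v_0$ has a $\theta$-net of size at most $e^{Ld}$, with $L=O(\log^7d)$.

We first remove the very high frequencies. The spherical harmonics of degree $k$ form an irreducible representation of dimension at least $\binom{k+d-2}{d-2}\ge(k/d)^{d-2}$. By Plancherel's formula on $SO(d)$, the squared norm of $A_\mu$ on this space is at most $d^{\beta d}(d/k)^{d-2}$. For $k>d^{\beta+2}$ and large $d$, this is at most $d^{-2}$. For smaller $k$, the Laplace eigenvalue $k(k+d-2)$ is at most $2d^{2\beta+4}$. With $V_1=\mathbb R^d$ and $t_1=d^{-2\beta-5}$, it follows that

$$\|v_0-P_{t_1}^{V_1}v_0\|_2\le3/d.$$

Let $t_j=2^{j-1}t_1$, and let $J=O(\log d)$ be the first index with $t_J\ge1$. For $j=1,\dots,J$, put $v_j=P_{t_j}^{V_j}v_{j-1}$, and let $V_{j+1}\subseteq V_j$ be the subspace given by Lemma A.3.

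The hypotheses of that lemma hold at every step. The function $v_1$ is smooth, and averaging over rotations preserves smoothness and the bound $|v_j|\le1$. The map taking $v_0$ to $v_j$ is an $L^2$ contraction commuting with $SO(V_j)$, so it carries the original net to a net for the $SO(V_j)$-orbit of $v_j$. The total codimension is at most $JL^2/\theta^4=O(\log^{27}d)$.

By (H2), $\|v_{j+1}-v_j\|_2^2\le2t_j\mathcal E_{V_{j+1}}(v_j)\le32\theta$. Put $U=V_{J+1}^\perp$. By (H3), $\|v_J-\mathbb E_Uv_J\|_2^2\le16\theta$. Since $\mathbb E_U$ is an orthogonal projection,

$$\|v_0-\mathbb E_Uv_0\|_2\le\|v_0-\mathbb E_Uv_J\|_2\le3/d+J\sqrt{32\theta}=O(\log^{-1/2}d).\qquad∎$$

## B PROOF OF THEOREM 5

For a $k\times k$ matrix $M$ of operator norm less than 1, let $\xi$ be standard Gaussian in $\mathbb R^k$, and let $\zeta\sim\mathcal N(M\xi,I-MM^T)$ given $\xi$. Their mutual information is

$$\mathcal I(M)=-\tfrac12\log\det(I-MM^T).$$

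Put $R=(\beta+\epsilon/4)\log d$. Let $\Phi_k$ be the set of functions $\phi(\xi)=\mathbb E[\psi(\zeta)\mid\xi]$ with $|\psi|\le1$ and $\mathcal I(M)\le R$. We use two classical facts.

- **(G1)** For uniform $x\in S$ and $k\le d/2$, any $k$ orthonormal coordinates of $\sqrt d\,x$ are within $O(k/d)$ of a standard Gaussian in total variation [16].
- **(G2)** If $M$ is a $k\times k$ corner of a Haar rotation and $2k\le d$, then $\det(I-MM^T)$ has Wilks' distribution. It is distributed as a product of independent $\mathrm{Beta}\big(\frac{d-k-i+1}2,\frac k2\big)$ variables, $i=1,\dots,k$ [17].

**LEMMA B.1.** *Fix $\tau\in(0,1)$. For large $d$ and $k\le\log^{29}d$, the class $\Phi_k$ contains a $\tau$-net in Gaussian $L^1$ whose size has logarithm at most $d^{\beta+3\epsilon/4}$.*

*Proof.* First fix $M$, with singular values $\rho_i$. Let $r$ be the density of $(\xi,\zeta)$ relative to the product of its marginals. Under the joint law, $\log r$ has mean $\mathcal I(M)\le R$ and variance $\sum\rho_i^2\le2R$. With $\Lambda=d^{\beta+\epsilon/2}$, Chebyshev's inequality gives $\Pr(r>\Lambda)=o(1)$.

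The map $\psi\mapsto\phi$ has kernel $r$. Replacing it by $r\mathbf 1_{r\le\Lambda}$ changes each $\phi$ by $o(1)$ in $L^1$. The new operator on Gaussian $L^2$ has norm at most 1 and squared Hilbert–Schmidt norm at most $\Lambda$. At most $\Lambda/\tau^2$ of its singular values exceed $\tau$. Its image of the unit ball therefore has a $2\tau$-net of size $(3/\tau)^{\Lambda/\tau^2}$.

Now let $M$ vary. Every admissible $M$ satisfies $I-MM^T\succeq e^{-2R}I$. By the formula for Gaussian relative entropy, the conditional laws of $\zeta$ under admissible $M$ and $M'$ have expected divergence $O(ke^{2R}\|M-M'\|)$. By Pinsker's inequality, a net of $e^{O(k^2\log d)}$ admissible matrices suffices to approximate every $\phi$ within $\tau$.

Together these give a $4\tau$-net, and hence an $8\tau$-net inside $\Phi_k$, whose size has logarithm $O(\Lambda)$. Rescale $\tau$. ∎

**LEMMA B.2.** *Fix $\tau>0$, let $d$ be large, and put $k=2\lceil\log^{28}d\rceil$. Suppose $u:S\to[-1,1]$ and $\|A_\mu u\|_1>\tau$ for some $\mu\in\mathcal D_\beta$. Then there are $\phi\in\Phi_k$ and a $k\times d$ matrix $P$ with orthonormal rows such that $\mathbb E\,u(x)\phi(\sqrt d\,Px)\ge\tau/2$.*

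*Proof.* Let $h=\operatorname{sign}A_\mu u$. The adjoint $A_\mu^*$ is the average over the inverted measure. Apply Theorem 4 to $A_\mu^*h$ to obtain $U$, and then to $A_\mu\mathbb E_Uu$ to obtain $U'$. Enlarge each subspace to dimension $k$ when it is chosen. Then

$$\int\mathbb E_z\big[(\mathbb E_Uu)(Oz)\,(\mathbb E_{U'}h)(z)\big]\,\mu(dO)\ge\tau-o(1).\tag{3}$$

Let the rows of $P$ and $P'$ be orthonormal bases of $U$ and $U'$, and put $M=P'O^TP^T$. Under Haar measure, (G2) applies to $M$.

For a $\mathrm{Beta}(a,k/2)$ variable, the moment of order $-s$ is $\prod_{j=0}^{k/2-1}\frac{a+j}{a+j-s}$. Take $s=(d-2k)/2$. For the parameters in (G2), each numerator is at most $d/2$ and each denominator is at least $1/2$. Hence $\mathbb E_{\rm Haar}\,e^{(d-2k)\mathcal I(M)}\le d^{k^2/2}$, and

$$\mu\big(\mathcal I(M)>R\big)\le d^{\beta d+k^2/2}e^{-(d-2k)R}=o(1).$$

So some $O$ with $\mathcal I(M)\le R$ has integrand at least $\tau-o(1)$ in (3). Fix it. Write $\mathbb E_Uu(x)=\bar u(\sqrt d\,Px)$ and $\mathbb E_{U'}h(z)=\psi(\sqrt d\,P'z)$, extending $\bar u$ and $\psi$ by zero.

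The pair $(\sqrt d\,POz,\sqrt d\,P'z)$ is a linear image of at most $2k$ orthonormal coordinates of $\sqrt d\,z$. By (G1), it is within $o(1)$ of $(\xi,\zeta)$ in total variation. Thus $\phi=\mathbb E[\psi(\zeta)\mid\xi]$ satisfies $\mathbb E\,\bar u(\xi)\phi(\xi)\ge\tau-o(1)$. A second use of (G1) returns this inequality to the sphere. ∎

*Proof of Theorem 5.* Assume $\delta<1$ and let $\tau=\delta/(2c)$. Start from the task $f_0$ with uniform labels. Suppose $\|A_\mu(f^a-f_j^a)\|_1>\tau$ for some label $a$ and some $\mu\in\mathcal D_\beta$. Take $\phi_j,P_j$ from Lemma B.2, and let $f_{j+1}(x)$ be the Euclidean projection of

$$f_j(x)+\tfrac\tau2\,\phi_j(\sqrt d\,P_jx)\,e_a$$

onto the probability simplex. Projection is a contraction, so $\|f-f_{j+1}\|_2^2\le\|f-f_j\|_2^2-\tau^2/4$. As $\|f-f_0\|_2\le1$, the process stops after $J\le4/\tau^2$ steps.

The rows of all the $P_j$ lie in a subspace of dimension $k_*=\lceil4/\tau^2\rceil k\le\log^{29}d$. Rotate $f$ so that this is the span of the first $k_*$ coordinate vectors. Each update then uses an element of $\Phi_{k_*}$, because multiplying $M$ on the right by a matrix with orthonormal rows, and padding with zero rows, preserves $\mathcal I(M)$.

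Replace each of these elements by its nearest point in a fixed $\tau^2/4$-net from Lemma B.1. Repeat the same updates with the replacements, and call the result $g$. By (G1), each replacement has $L^1$ error at most $\tau^2/2$ on the sphere. By contraction, $\mathbb E|f_J-g|\le J(\tau/2)(\tau^2/2)\le\tau$. Hence $\|A_\mu(f-g)\|_1\le2c\tau=\delta$ for all $\mu\in\mathcal D_\beta$.

Finally, $g$ is specified by at most $4/\tau^2$ labels and net points. The family $\mathcal F$ of all such tasks has $\log|\mathcal F|=O(d^{\beta+3\epsilon/4})$. ∎

## C PROOFS OF THEOREMS 1 AND 2

Both solo learners begin by applying one Haar rotation to their samples and the query. Their data then follow the model of Section 2.2, whose law is unchanged by rotating $f$. We may therefore take $Q=I$ in Theorem 5. We also use the following elementary bound: predicting the most likely label under an estimate of the conditional label law adds at most the estimate's expected $\ell_1$ error to the Bayes error.

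**LEMMA C.1.** *Fix $\alpha'<\beta$ and let $N\le\alpha'd\log_c d$. In the model of Section 2.2, allow each of $N$ samples its own task $f_i$. The posterior of $O$ belongs to $\mathcal D_\beta$ with probability $1-o(1)$.*

*Proof.* Write $Z$ for the points and $Y$ for the labels. The posterior density is $\prod_if_i^{y_i}(Oz_i)/P(Y\mid Z)\le1/P(Y\mid Z)$. There are $c^N$ label sequences, so $P(Y\mid Z)<d^{-\beta d}$ has probability at most $c^Nd^{-\beta d}=o(1)$. ∎

*Proof of Theorem 1.* Decrease $\eta$ if necessary, and choose $\beta,\epsilon$ with $\alpha(1+\eta)<\beta<\beta+\epsilon<1$. Put $N=n+\lceil\eta n\rceil$. Take $\mathcal F$ from Theorem 5 with a small fixed accuracy $\lambda<1/4$, so that $\log|\mathcal F|=o(n)$. Let $g\in\mathcal F$ approximate $f$. Write $P_f(\cdot\mid Z)$ for the law of the $N$ labels given the $N$ points.

*Step 1: coupling the labels.* For each $Z$, Kantorovich duality gives a function $\Psi_Z$ on label sequences with the following properties. It is 1-Lipschitz in Hamming distance, and its expectations under $P_f(\cdot\mid Z)$ and $P_g(\cdot\mid Z)$ differ by their transport distance. As the dual is a finite linear program, the choice can be made measurable.

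Switch the task from $f$ to $g$ one sample at a time. At sample $i$, let $\mu$ be the posterior of $O$ given the other samples. The point $z_i$ is independent of these samples and of $O$. The change in $\mathbb E\Psi_Z$ is, up to sign,

$$\mathbb E\sum_a\big[\Psi_Z(Y_{-i},a)-\Psi_Z(Y_{-i},1)\big]\,A_\mu(f^a-g^a)(z_i).$$

Its absolute value is at most $\mathbb E\|A_\mu(f-g)\|_1\le\lambda+o(1)$, by Lemma C.1. Put $p=2\lambda$. We can thus couple $Y\sim P_f(\cdot\mid Z)$ and $Y'\sim P_g(\cdot\mid Z)$ so that they differ in at most $pN$ places on average.

*Step 2: a universal law.* Let $r$ be the channel that independently keeps each label with probability $1-p$, and otherwise replaces it by a uniform different label. It is symmetric, and under the coupling

$$\mathbb E[-\log r(Y\mid Y')]\le\kappa N,\qquad\kappa=\log\frac1{1-p}+p\log\frac cp.$$

In particular $\mathcal H(Y'\mid Y)\le\kappa N$, so $\mathcal H(Y'\mid Z)\le\mathcal H(Y\mid Z)+\kappa N$. Define

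$$\bar P(y\mid Z)=\frac1{|\mathcal F|}\sum_{g'\in\mathcal F}\sum_{y'}P_{g'}(y'\mid Z)\,r(y\mid y').$$

This law does not depend on $f$. Keeping only the term $(g,Y')$ gives $\mathbb E[-\log\bar P(Y\mid Z)]\le\log|\mathcal F|+\mathcal H(Y'\mid Z)+\kappa N$. Therefore

$$\mathbb E_Z\,\mathrm{KL}\big(P_f(\cdot\mid Z)\,\|\,\bar P(\cdot\mid Z)\big)\le2\kappa N+\log|\mathcal F|.\tag{4}$$

*Step 3: prediction.* Under both laws, the marginal of the first $t$ labels depends only on the first $t$ points. The learner draws $t$ uniformly from $\{n,\dots,N-1\}$ and treats the query as $z_{t+1}$. It outputs the most likely label under $\bar P$, given its first $t$ samples. By the chain rule applied to (4), and by Pinsker's inequality, its error is at most

$$\mathbb E_t\,\mathrm{OPT}_t(f)+\sqrt{\frac{2(2\kappa N+\log|\mathcal F|)}{\eta n}}.$$

The first term is at most $\mathrm{OPT}_n(f)$. The second is at most $\delta$ for small $\lambda$ and large $d$. ∎

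*Proof of Theorem 2.* Put $\beta=\alpha+\epsilon/4$, and take $\mathcal F$ from Theorem 5 with parameters $(\beta,\epsilon/4,\delta/4)$. For each $g\in\mathcal F$, Lemma A.1 gives a $\delta/4$-net in $\|\cdot\|_1$ of $\{A_\mu g:\mu\in\mathcal D_\beta\}$, of size $e^{O(d\log d)}$. Let $\mathcal G$ be the set of classifiers that output the largest coordinate of one of these net points. Since $\alpha\ge1$, we have $\log|\mathcal G|=o(d^{\alpha+\epsilon})$.

By Lemma C.1, with probability $1-o(1)$ the oracle's conditional label law $A_\mu f$ is within $\delta/2$ of a net point. The oracle could thus output a member of $\mathcal G$ and have error at most $\mathrm{OPT}_n(f)+\delta/2+o(1)$. Consequently, the best error in $\mathcal G$ on the task $f\circ O$, averaged over $O$, obeys the same bound.

The solo learner minimizes empirical error over $\mathcal G$. By Hoeffding's inequality, this adds $O\big(\sqrt{d^{-\alpha-\epsilon}\log|\mathcal G|}\big)=o(1)$. ∎

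## D PROOF OF THEOREM 3

Write $X=\sqrt d\,x$. For a unit vector $w$, the variable $\langle w,X\rangle$ has variance 1 and density at most $1/2$, and it converges in law to a standard Gaussian.

**The Tasks:** Put $\alpha'=\alpha-\epsilon/2>1$. With $H_2$ the binary entropy in nats, fix $\gamma\in(0,1/4)$ so small that

$$\alpha(1-\gamma)\,E>\alpha'\log c,\qquad E:=(1-2\gamma)\log\frac1{1/c+2\gamma}-H_2(2\gamma).\tag{5}$$

Fix an integer $B$ such that the pilot region $\Pi=[-B,B)\setminus[0,1/B)$ satisfies $\Pr(X_1\in\Pi)\ge1-\gamma$ for large $d$. Divide $\Pi$ into grid cells of width $\ell=1/(B\lceil d^{\alpha'}\rceil)$. A pilot table $F$, chosen below, assigns a label to each cell.

Let $q=\Pr(0\le X_1<1/B)$ and $b=(1-1/c)\lim q>0$. Divide $[0,1/B)$ into $m=\lceil qKn\rceil$ payload intervals of equal probability. Note that $m\ell=O(d^{-\epsilon/2}\log d)$.

A task outputs $F(X_1)$ when $X_1\in\Pi$, an arbitrary fixed label on each payload interval, and label 1 elsewhere. The family consists of all $c^m$ payload tables.

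**Proof of (b):** With probability $q(1-q/m)^N$, the query lies in a payload interval containing no training sample. For a uniformly random table, its label is then uniform and independent of the learner's view. The average error is thus at least

$$(1-1/c)\,q\big(1-\tfrac1{Kn}\big)^N\ge be^{-N/(Kn)}-o(1).$$

**Choosing the Pilot:** For $1/2\le|w|\le2$, define the score

$$s(w)=\Pr\big(\langle w,X\rangle\in\Pi,\ F(\langle w,X\rangle)=y\big).$$

Let $s_0(w)$ be the probability of the same event intersected with $\{X_1\in\Pi\}$. It does not depend on the payload, and $s\le s_0+\gamma$. Call $w$ *near* if $|w-e_1|\le\ell\log d$, and *far* otherwise.

Put $\rho=\ell/\log d$, and suppose $|w-w'|\le2\rho$. The events for $w$ and $w'$ can differ only if $|\langle w-w',X\rangle|>\ell/\sqrt{\log d}$, or if $\langle w,X\rangle$ is within $\ell/\sqrt{\log d}$ of a grid point in $[-B,B]$. Chebyshev's inequality and the density bound give

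$$|s(w)-s(w')|,\ \ |s_0(w)-s_0(w')|=O(\log^{-1/2}d).\tag{6}$$

Choose the entries of $F$ independently and uniformly. For far $w$,

$$\mathbb E_F\,s_0(w)\le1/c+\Pr(|\langle w-e_1,X\rangle|\le\ell)\le1/c+1/\log d.$$

Changing one entry of $F$ changes $s_0(w)$ by at most the probability that $X_1$ or $\langle w,X\rangle$ lies in that cell. These probabilities are at most $2\ell$ each and sum to at most 2. By McDiarmid's inequality, $s_0(w)$ exceeds its mean by $1/\log d$ with probability at most $\exp(-1/(2\ell\log^2d))$.

The far vectors have a $\rho$-net of size $e^{O(d\log d)}$. Since $\alpha'>1$, a union bound and (6) show that we can fix $F$ so that, for every payload,

$$s(w)\le1/c+2\gamma\quad\text{for all far }w.\tag{7}$$

**Aligning One Owner:** As the key is invertible, the linear functionals of the upload are exactly the maps $\langle w,X\rangle$. From the first $n_0=\lfloor\gamma n\rfloor$ uploads, the server computes on these functionals the norm

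$$|w|_0^2=\frac1{n_0}\sum_{i\le n_0}\langle w,X_i\rangle^2.$$

The vector $X$ is isotropic and sub-Gaussian, and $n_0/d\to\infty$. So the empirical second-moment matrices of the first $n_0$ samples, and of all $n$ samples, converge to $I$ in operator norm, in probability [18, Theorem 4.6.1]. We may assume that $0.9|w|\le|w|_0\le1.1|w|$ for all $w$, and that the second matrix has norm at most 2.

The server takes a maximal $\rho$-separated subset $\mathcal W$ of $\{0.9\le|w|_0\le1.1\}$, in the norm $|\cdot|_0$. All its members satisfy $1/2\le|w|\le2$, and one of them, $w^*$, satisfies $|w^*-e_1|\le2\rho$. By volume comparison, $|\mathcal W|\le(3/\rho)^d=d^{(\alpha'+o(1))d}$, and at most $(3\log^2d)^d=e^{o(n)}$ members are near.

The server selects the $\hat w\in\mathcal W$ with the highest empirical score on the remaining $n_1\ge(1-\gamma)n$ samples. These are independent of $\mathcal W$.

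By (7), a given far vector reaches empirical score $1-2\gamma$ with probability at most $e^{-n_1E}$. By (5), with probability $1-o(1)$ no far member of $\mathcal W$ does so. By Hoeffding's inequality, with probability $1-o(1)$ the empirical scores of all near members are within $o(1)$ of their true scores. By (6), $s(w^*)=\Pr(X_1\in\Pi)+o(1)\ge1-\gamma-o(1)$. Therefore, with probability $1-o(1)$,

$$\hat w\text{ is near}\qquad\text{and}\qquad s(\hat w)\ge\Pr(X_1\in\Pi)-o(1).\tag{8}$$

**Proof of (a):** The *zones* are $\Pi$, the $m$ payload intervals, and the rest of the line. The server aligns each owner separately, and files each sample or query in the zone containing $\langle\hat w,X\rangle$. It answers a query as follows.

- In $\Pi$, it outputs $F(\langle\hat w,X\rangle)$.
- In a payload interval, it outputs the label of any owner's sample filed there, or a uniform label if there is none.
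- Elsewhere, it outputs 1.

Suppose (8) holds. A point is misfiled only if $|\langle\hat w-e_1,X\rangle|>\ell\log^2d$, or if $X_1$ is within $\ell\log^2d$ of one of the $m+3$ zone boundaries. The second event has probability $O(m\ell\log^2d)=o(1)$. The first has probability at most $\log^{-2}d$ for a fresh point. By the bound on the second-moment matrix, it holds for at most $2n/\log^2d$ of the owner's training points.

Count all samples of an owner whose alignment fails as misfiled. The expected number of misfiled samples is still $o(Kn)=o(m)$. Each affects at most two payload intervals, so the query lies in an affected interval with probability $o(1)$.

The query itself is misfiled with probability $o(1)$. The probability of a wrong answer given in $\Pi$ is $\Pr(\langle\hat w,X\rangle\in\Pi)-s(\hat w)$, which is $o(1)$ by (8). Every remaining error is a wrong guess in a payload interval containing none of the $Kn$ samples. The error is therefore at most

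$$(1-1/c)\,q\,(1-q/m)^{Kn}+o(1)=be^{-1}+o(1).\qquad∎$$
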